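# Rapid and robust synchronization of large spiking networks: the role of branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the graph limits synchronization by weak synaptic coupling. We study the integrate-and-fire limit of the model of Lee and Sepulchre on a connected undirected graph with $N$ nodes. Let $T$ be the shortest free period and $\rho$ the longest recovery time. Up to absolute constants, the smallest ratio $T/\rho$ that makes every heterogeneous network synchronize from every state is a graph invariant, the *branching index* $\kappa$. The condition $T>2\rho$ suffices for chains and rings of any length, whereas square grids need a ratio of order $N^{1/3}$. If $T\ge(\kappa+1)\rho$, synchrony is reached by time $3T+1.45\,\rho\log_2N$, and the logarithm cannot be removed. If $T\ge(\kappa+1+3\log_2N)\rho$, this bound extends to the differential equations, for almost every subthreshold initial state and sufficient time scale separation.

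**Keywords:** rapid synchronization, heterogeneous networks, fast threshold modulation, scalability, slow-fast models

## 1 Introduction

Neurons that excite only a few neighbors can fall into step within a few cycles. Somers and Kopell (1993) traced this to fast threshold modulation, analyzed a pair of neurons, and simulated rings. Terman and Wang (1995) proved exponential convergence near synchrony in locally coupled networks. Lee and Sepulchre (2022) obtained a global result for heterogeneous spiking neurons under weak coupling.

That result needs a hypothesis that tightens as the network grows. Let $T$ be the shortest period of an isolated neuron. Let $\rho$ be the longest time a neuron needs after a spike before any one neighbor can make it spike again. The "sufficient compression" hypothesis of Lee and Sepulchre implies
$$T>2(N-1)\rho. \tag{1}$$
It is therefore unclear whether the mechanism works in large networks at all.

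We settle this question for undirected graphs, in the integrate-and-fire limit and in the worst case over neurons and initial states. The answer depends on how many long branches can leave one connected set, which is measured by an integer $\kappa(\mathcal G)$.

1. If $T\ge(\kappa+1)\rho$, every solution spikes synchronously after time $3T+1.45\rho\log_2N$ (Theorem 1).
2. Every graph with $\kappa\ge24$ carries a network with $T>(\kappa/8-2)\rho$ that never synchronizes from an open set of states (Theorem 2).
3. On chains and rings of any length, $T>2\rho$ suffices. The constant $2$ is optimal already for two neurons (Theorem 3).
4. On long chains and rings, the worst-case synchronization time is $\rho\log_2N$, up to a factor that tends to one as $T/\rho$ grows (Theorems 1 and 4).

We also give a contraction estimate for the synchronous regime that does not involve $N$ (Theorem 5). Theorem 6 transfers synchronization and its failure to the differential equations, the former for initial states that avoid certain ties.

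Network size is a familiar obstacle for other pulse couplings. Mirollo and Strogatz (1990) treat all-to-all networks. For an advance-delay rule on rings, the critical coupling tends to its maximal value as $N$ grows (Núñez, Wang and Doyle, 2015). Javed, Poveda and Chen (2021) show that binary resetting needs thresholds of order $1/N$ on general strongly connected digraphs, and obtain size-independent tuning on acyclic digraphs or by randomization. Global results are also known on chains and directed trees (Gao and Wang, 2019), and on trees in time linear in the diameter (Lyu, 2018). These results concern identical frequencies. Campbell, Wang and Jayaprakash (1999) observed logarithmic synchronization times numerically in a related integrate-and-fire model.

Section 2 gives an example. Sections 3 and 4 recall the model and its limit, and Sections 5 and 6 contain the results. The singular perturbation argument is in the Appendix.

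*Notation.* The graph $\mathcal G$ has node set $\mathcal N=\{1,\dots,N\}$ with $N\ge2$, and $\mathcal N_i$ is the set of neighbors of $i$. A set of nodes is connected if it induces a connected subgraph. Deleting the nodes of $H$ gives the graph $\mathcal G-H$.

## 2 A motivating example

Consider a ring of neurons whose recovery variable obeys $\dot x=-x$ between spikes and is reset to approximately $1$. A neuron spikes by itself at $x=a$. A spiking neighbor shifts this threshold to $b>a$, and weak coupling means that $b$ is small. Then $T\approx\log(1/a)$ and $\rho\approx\log(1/b)$.

Take $a=10^{-4}$ and $N=100$. Condition (1) requires $b>0.95$, so a single synapse must move the threshold across almost the whole oscillation. The condition $T>2\rho$ requires only $b>\sqrt a=0.01$, for every $N$.

In this regime a spike may reach only a few neurons before it meets one that has not recovered. Neurons that have spiked together can also separate again, because their recovery times differ. Synchrony therefore cannot be proved by following groups that only merge.

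## 3 Model assumptions

### 3.1 Spiking model for individual neurons

Following Lee and Sepulchre (2022), consider
$$
\tau_{i,\epsilon}(v_i)\dot x_i=-x_i+x_{i,\infty}(v_i),\qquad
\epsilon\dot v_i=f_i(x_i,v_i)+(\overline E_i-v_i)\sum_{j\in\mathcal N_i}g_{ij}S_{ij}(v_j). \tag{2}
$$
All functions are locally Lipschitz, $\tau_{i,\epsilon}>0$, and $g_{ij}>0$. We call the sum in (2) the *input* of neuron $i$. Put
$$M_i=\sum_{j\in\mathcal N_i}g_{ij},\qquad \underline g_i=\min_{j\in\mathcal N_i}g_{ij},\qquad f_i^m=f_i+(\overline E_i-v)m.$$

**Assumption 1 (Spiking under weak coupling).** There is a compact rectangle $\mathcal D_i\subset\{v\le\overline E_i\}$, positively invariant for inputs in $[0,M_i]$, in which the following hold for every $m\in[0,M_i]$.

- The function $f_i^m$ is positive to the left and negative to the right of an $N$-shaped curve. Its lower, middle and upper branches meet at a left knee $(\underline x_i(m),\underline v_i(m))$ and a right knee $(\overline x_i(m),\overline v_i(m))$.
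- The knees are continuous in $m$, both $\underline x_i$ and $\overline x_i$ increase strictly, and $\underline x_i(M_i)<\overline x_i(0)$.
- Over $[\underline x_i(0),\overline x_i(M_i)]$ the branches lie in the interior of $\mathcal D_i$. There, $x>x_{i,\infty}(v)$ on the lower branch and $x<x_{i,\infty}(v)$ on the upper branch, knees included. □

**Assumption 2 (Three time scales).** There are $q\in(0,1)$ and thresholds with $\max_m\underline v_i(m)<E_i^{\rm th}<\min_m\overline v_i(m)$ such that $\epsilon^q/\tau_{i,\epsilon}$ is uniformly bounded and, locally uniformly as $\epsilon\to0$,
$$\tau_{i,\epsilon}\to\bar\tau_i>0\ \text{ on }\{v<E_i^{\rm th}\},\qquad \epsilon^q/\tau_{i,\epsilon}\to\bar\lambda_i>0\ \text{ on }\{v>E_i^{\rm th}\}.\quad\square$$

### 3.2 Synaptic coupling

**Assumption 3 (Localized coupling).** Each $S_{ij}$ is nondecreasing, equals $1$ for $v\ge E_j^{\rm th}$, and vanishes on a neighborhood of $(-\infty,\max_m\underline v_j(m)]$. □

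**Assumption 4 (Connectivity).** The graph is undirected and connected. The weights $g_{ij}$ and $g_{ji}$ may differ. □

Assumptions 1–3 are those of Lee and Sepulchre, with the regularity made explicit and a small margin added in Assumption 3. From now on, a *network* is a system (2) satisfying Assumptions 1–4.

## 4 Integrate-and-fire model

### 4.1 Absorption and the spiking map

We recall the limit $\epsilon=0$ derived by Lee and Sepulchre. Between spikes,
$$\dot x_i=h_i(x_i)<0,\qquad x_i\in[\underline x_i(0),\overline x_i(M_i)],$$
where $h_i$ is $(x_{i,\infty}(v)-x)/\bar\tau_i(v)$ evaluated on the lower branch for $m=0$. Let $\theta_i(x)$ be the travel time from $x$ to $\underline x_i(0)$.

A neuron that reaches $\underline x_i(0)$ is a *leader*, and that instant is a *spiking time*. Write $m_i(A)=\sum_{j\in\mathcal N_i\cap A}g_{ij}$. The *firing set* $F$ is obtained from the set of leaders by repeatedly recruiting every $i$ with $x_i<\underline x_i(m_i(F))$. The neurons of $F$ spike, and the others are unchanged.

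The new values $x_i^+$, $i\in F$, are computed in a fast time $s$. Start with the active set $A=F$. Active neurons obey
$$dx_i/ds=H_i^{m_i(A)}(x_i)>0,$$
where $H_i^m$ is $\bar\lambda_i(v)(x_{i,\infty}(v)-x)$ evaluated on the upper branch for input $m$. As soon as $x_i\ge\overline x_i(m_i(A))$, neuron $i$ is removed from $A$ and $x_i$ is frozen. One removal may cause others at the same instant. When $A$ is empty,
$$x_i^+\in[\overline x_i(0),\overline x_i(M_i)],\qquad i\in F. \tag{3}$$

### 4.2 Two properties of the spiking times

Define
$$
T=\min_i\theta_i(\overline x_i(0)),\qquad \overline T=\max_i\theta_i(\overline x_i(M_i)),\qquad
\rho=\max_i\big[\theta_i(\overline x_i(M_i))-\theta_i(\underline x_i(\underline g_i))\big].
$$
In the notation of Lee and Sepulchre's main theorem, $D_{\mathcal P^{\rm sp}}=2\rho$ and $d_{\mathcal P^{\rm syn}}<T$, which gives (1).

From any state, every neuron spikes within time $\overline T$. The neuron attaining $T$ spikes within time $T+\rho$.

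An *event* is a connected component of a firing set, together with its time. It is *global* if it equals $\mathcal N$.

**Property 1 (Silent leaders).** Every event at time $t$ contains a leader, and no leader has spiked in $(t-T,t)$. □

This follows from the construction of $F$ and from (3). In particular, bounded intervals contain finitely many events.

**Property 2 (Recruitment).** If $j$ spikes at time $t>\rho$, then each neighbor $i$ spikes at some time in $[t-\rho,t]$. □

Indeed, if $i$ is silent in $[t-\rho,t)$, it has flowed freely for longer than $\rho$. Then $x_i<\underline x_i(\underline g_i)$, so it is recruited.

Hence a spiking time $t>\rho$ with no spike in $[t-\rho,t)$ produces a global event. If $T>\rho$, all events after a global one are global. We write $t_{\rm syn}$ for the time of the first global event, and say that the solution *synchronizes* if all events are eventually global.

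The next lemma provides the networks used in the lower bounds. The *age* of a neuron is the time since its last spike.

**Lemma 1 (Prescribed times).** Let $0<\delta<\varrho_i<T_i$. In any network, the subthreshold time constants can be changed so that $\theta_i(\overline x_i(0))=T_i$, $\rho=\max_i\varrho_i+\delta$, and:

- a neuron of age greater than $\varrho_i+\delta$ is recruited by any spiking neighbor;
- a neuron of age less than $\varrho_i-\delta$ does not spike;
- a neuron that is not recruited leads at an age in $[T_i,T_i+\delta]$.

Given $a_i\in[0,T_i)$, the open set of initial states with $\theta_i(x_i)\in(T_i-a_i,T_i-a_i+\delta)$ obeys these rules with initial ages $a_i$. □

**Proof.** Multiply $\tau_{i,\epsilon}$ by a positive Lipschitz function of $v$ that equals $1$ for $v\ge E_i^{\rm th}$. This preserves the assumptions, and can assign arbitrary positive travel times to finitely many consecutive arcs of the lower branch. Arrange that
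$$
\theta_i(\underline x_i(\underline g_i))=T_i-\varrho_i,\quad \theta_i(\underline x_i(M_i))\le T_i-\varrho_i+\delta,\quad
\theta_i(\overline x_i(0))=T_i,\quad \theta_i(\overline x_i(M_i))=T_i+\delta.
$$
The rules follow from (3), because $\theta_i(x_i)$ decreases at unit speed. ∎

## 5 Main result: integrate-and-fire model

Let $H$ be a nonempty set of nodes. Call a component of $\mathcal G-H$ *$r$-deep* if it contains a node at distance at least $r$ from $H$. Let $b_r$ be the largest number of $r$-deep components over all *connected* sets $H$, with $b_r=1$ if there are none. The *branching index* is
$$\kappa(\mathcal G)=\min_{r=1,2,\dots}(r+b_r).$$
A connected set with many deep components is a variant of the fat star minors of Georgakopoulos and Papasoglu (2023).

### 5.1 Rapid global convergence

For an integer $L\ge2$, let $\varphi_L\in(1,2)$ solve $\varphi^{-1}+\dots+\varphi^{-L}=1$. These numbers increase from $(1+\sqrt5)/2$ to $2$.

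**Theorem 1 (Rapid global convergence).** Let $r\ge1$ and $L>b_r$ be integers with $T\ge(r+L)\rho$. Then every solution synchronizes, and
$$t_{\rm syn}\le3T+\rho\log_{\varphi_L}N\le3T+1.45\,\rho\log_2N.$$
Such $r$ and $L$ exist whenever $T\ge(\kappa+1)\rho$. □

**Proof.** Let $e_k$ be the number of events in $I_k=[k\rho,(k+1)\rho)$. By Property 1, $e_k\le N$. We claim that if $k\ge r$ and $e_k\ge1$, then
$$e_{k+1}+\dots+e_{k+L}\le e_k+b_r-1. \tag{4}$$
Put $s=(k+1)\rho$, and let $Y$ be the set of neurons that spike in $I_k$. It has at most $e_k$ components. Choose one leader for each event counted on the left of (4).

*These leaders are at distance at least $r$ from $Y$.* Let $p$ lead at time $t\in[s,s+L\rho)$. By Property 1 it is silent in $[s-r\rho,t)$. Suppose a path of length at most $r-1$ joined $Y$ to $p$. Applying Property 2 along it would give a spike of $p$ in $[s-r\rho,s)$. Each application is legitimate, since it occurs at a time at least $s-(r-1)\rho>\rho$. This is a contradiction.

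*They lie in distinct components of $\mathcal G-Y$.* Let $C$ be a component, and let $t'\ge s$ be the first time that one of its neurons spikes. All of $C$ is silent in $[t'-\rho,t')$. By Property 2, all of $C$ spikes at $t'$, in a single event. Each chosen leader leads at its first spike from time $s$ on, so $C$ contains at most one of them.

*There are few such components.* Start with $H=Y$. While $H$ is disconnected, some component of $\mathcal G-H$ is adjacent to two components of $H$, because $\mathcal G$ is connected. Add it to $H$. After at most $e_k-1$ additions, $H$ is connected. Every $r$-deep component of $\mathcal G-Y$ that was not added is an $r$-deep component of $\mathcal G-H$, since a path leaving it enters $Y$ first. There are at most $b_r$ of these, which proves (4).

Now put $u_k=e_k-(L-2)/(L-1)$ and $\varphi=\varphi_L$. Suppose that $e_r,\dots,e_n\ge1$. Since $b_r\le L-1$, inequality (4) gives, for $r\le k\le n$,
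$$u_k\ge u_{k+1}+\dots+u_{k+L},\qquad u_k\ge\frac1{L-1}.$$
By backward induction, starting from the last $L$ indices, $u_k\ge\varphi^{\,n-L+1-k}/(L-1)$. Since $u_r\le N$, there is an empty window $I_k$ with
$$r\le k\le r+L+\log_\varphi\big((L-1)N\big). \tag{5}$$
The next event is global and occurs by time $k\rho+T+\rho$. The bound follows from $(r+L)\rho\le T$ and $1+\log_\varphi(L-1)\le r+L$. ∎

### 5.2 Persistent asynchrony

For the converse, a central set is kept busy by branches that fire in turn, as in an example of Lyu (2018) for an inhibitory star. Under excitation, the difficulty is that each branch must hide its tip from all the intervening spikes. We achieve this with an accelerating spike train, from which each layer of the branch deletes one spike.

**Theorem 2 (Persistent asynchrony).** Let $\kappa(\mathcal G)\ge24$. In any network on $\mathcal G$, the subthreshold time constants can be changed so that
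$$T>(\kappa/8-2)\rho$$
and no global event ever occurs from a nonempty open set of initial states. □

**Proof.** *Step 1: hub and arms.* Let $n\ge6$ be the largest even integer with $4n\le\kappa$, and put $K=2n$. Then $b_K\ge\kappa-K\ge K$. Choose a connected set $H$ with $K$ components of $\mathcal G-H$ that are $K$-deep. Call them *arms* and label them $j=n,\dots,3n-1$. Add all other components to $H$, and call the resulting connected set the *hub*.

Put $\eta=1/(10K^2)$ and $d_k=1-k\eta$ for $0\le k<K$. Define
$$t_0=0,\qquad t_k-t_{k-1}=d_{k\bmod K}\quad(k\in\mathbb Z),\qquad P=t_K.$$
The hub will spike at all times $t_k$. Give its neurons $\varrho_i=d_{K-1}-\eta/2$.

*Step 2: spike trains in arm $j$.* Layer $0$ consists of the nodes adjacent to the hub. We choose its recovery time, its $P$-periodic train $Z_0$, and consecutive elements $u_{-1}<u_0<\dots<u_\ell=t_j$ of $Z_0$.

- If $j<2n$, layer $0$ has the recovery time of the hub, and $Z_0=\{t_k\}$. Take $u_k=t_k$ and $\ell=j$.
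- If $j\ge2n$, layer $0$ has recovery time $d_n+\eta/2$. In each period it follows $t_0,\dots,t_{n-1}$, and then only every second spike $t_{n+1},t_{n+3},\dots,t_{2n-1}$. Take
$$(u_{-1},u_0,\dots,u_\ell)=(t_{n-1},t_{n+1},t_{n+3},\dots,t_{2n-1},t_{2n},t_{2n+1},\dots,t_j).$$

In both cases $2\le\ell\le K$, and the gaps $\gamma_k=u_k-u_{k-1}$ are multiples of $\eta$ satisfying
$$2>\gamma_0>\gamma_1>\dots>\gamma_\ell.$$
For $1\le l\le\ell-1$, layer $l$ consists of the nodes at distance $l+1$ from the hub. The last layer also includes all farther nodes. Give layer $l$ the recovery time
$$\varrho^{(l)}=\gamma_{\ell-l}+\eta/2<\gamma_0.$$

Define $Z_l\subseteq Z_{l-1}$ by keeping $u_0$, and then keeping a time exactly when it comes more than $\varrho^{(l)}$ after the last one kept. The time $u_0+P$ is kept, because the gap before it is at least $\gamma_0$. Thus $Z_l$ extends periodically. By induction,
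$$Z_l\cap[u_0,u_\ell]=\{u_0,\dots,u_{\ell-l-1}\}\cup\{u_\ell\}. \tag{6}$$
Indeed, $\gamma_1,\dots,\gamma_{\ell-l-1}$ exceed $\varrho^{(l)}$ and $\gamma_{\ell-l}$ does not, while $u_\ell-u_{\ell-l-1}\ge\gamma_{\ell-l}+\gamma_{\ell-l+1}>\varrho^{(l)}$.

In $[u_\ell,u_0+P]$, the last gap of $Z_0$ is $\gamma_0$ and all other gaps are smaller than $\gamma_\ell$. Any two consecutive gaps there add up to at least $\gamma_0$. So the gaps of $Z_1$ in this interval lie in $[\gamma_0,3]$, and the deeper layers delete nothing more.

The last layer therefore has one long gap per period, of length
$$u_\ell-u_0\ge(n-1)(1-K\eta)>n-2\ge4.$$
Its other gaps are at most $3$. Choose a node $p_j$ in this layer and set $T_{p_j}=u_\ell-u_0$. Give all neurons other than the $p_j$ the period $T_i=P+1$.

*Step 3: the trains obey the rules of Lemma 1 with $\delta=0$.* A neuron reaches its period only when $p_j$ does so at a time in $t_j+P\mathbb Z$. By (6), all of arm $j$ has then recovered. The arm is connected, so it spikes and recruits the hub.

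In another arm, every node has a neighbor closer to the hub, and edges join only equal or consecutive layers. The trains are nested. So the spike passes through exactly those layers whose train contains the present time, and stops at the first layer that has not recovered.

At every $t_k$, the tip that will lead at $t_{k+1}$ is silent. Hence no event is global.

*Step 4: robustness.* Apply Lemma 1 with $\delta=\eta/20$, taking as initial ages those of the trains just after $t_0$. In Step 3, the ages at spiking times are multiples of $\eta$, so they differ from all recovery times by at least $\eta/2$. Each leader also precedes every competing leader by more than $1/2$.

We show by induction that the $k$th event has the firing set of Step 3 and occurs at a time $t_k+\xi_k$. Put $\xi_k=0$ for $k\le0$. Let $\pi(k)$ be the index of the previous spike of its leader. Then $\pi(k+K)=\pi(k)+K$ and
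$$\pi(k)=0\quad(n\le k<2n),\qquad \pi(k)=n+1\quad(2n\le k<3n).$$
Lemma 1 gives $\xi_k-\xi_{\pi(k)}\in[0,\delta]$.

The values of $\pi$ form the sequence $\dots,0,n+1,2n,3n+1,\dots$, in which each term is the image under $\pi$ of the next. Any $K+1$ consecutive indices are mapped into three consecutive terms. Their errors $\xi_k$ therefore differ by at most $3\delta$. Every neuron spikes at least once in $K$ events, so all ages are within $3\delta$ of those in Step 3. Since $4\delta<\eta/2$, the next leader and firing set are unchanged. This closes the induction.

Finally, $T>n-2$, $\rho<2$ and $n>\kappa/4-2$, which give the stated ratio. ∎

**Remark 1.** In this construction the periods vary by a factor of less than three, and so do the recovery times. □

### 5.3 Chains and rings

**Theorem 3 (Chains and rings).** Let $\mathcal G$ be a chain or a ring. If $T>2\rho$, every solution synchronizes, and
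$$t_{\rm syn}\le\rho+\overline T(\log_2N+2).$$
On every chain and every even ring, the constant $2$ in $T>2\rho$ cannot be lowered. □

**Proof.** For $t\ge\rho+\overline T$, let $\sigma_i(t)>\rho$ be the last spike time of $i$ up to $t$. By Property 2, $|\sigma_i-\sigma_j|\le\rho$ on every edge. Call an edge a *wall* if $\sigma_i\ne\sigma_j$, and let $W(t)\le N$ count the walls.

Consider a nonglobal event at time $t>\rho+\overline T$, and choose a leader $p$ in it. For each boundary edge of the event, follow the path from $p$ through the event to the outer endpoint $w$ of that edge. Just before $t$,
$$\sigma_p\le t-T,\qquad \sigma_w\ge t-\rho.$$
Since $T-\rho>\rho$, this path contains at least two walls. After the event it contains exactly one.

On a chain or ring these paths are edge-disjoint, also for simultaneous events. No other wall is created. So $W$ drops by at least the number of boundary edges of the events.

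Every wall present at time $t+\overline T$ is a boundary edge of an event in $(t,t+\overline T]$, namely the last event involving one of its endpoints. In the absence of global events, this gives
$$W(t)-W(t+\overline T)\ge W(t+\overline T).$$
After $\lfloor\log_2N\rfloor+1$ halvings we would have $W=0$, which means that a global event has occurred.

For optimality, apply Lemma 1 with $T_i=1$ and $\varrho_i=\frac12+3\delta$. Give alternate neurons the initial ages $0$ and $\frac12$. A neuron that spikes without its neighbors is reset exactly to $\overline x_i(0)$, so it has period $1$. Its neighbors always have age at most $\frac12+\delta$ when it spikes, and are never recruited. As $\delta\to0$, $T/\rho\to2$. ∎

**Theorem 4 (The logarithm is necessary).** Let $J\ge3$ be an integer and $N\ge4J$. The chain and the ring on $N$ nodes each carry a network with $(J-1)\rho\le T\le J\rho$ such that, on a nonempty open set of initial states,
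$$t_{\rm syn}\ge\rho\big(\log_2(N/J)-3\big).\quad\square$$

**Proof.** Put $n=\lfloor\log_2(N/J)\rfloor-1$. We construct the words of last spike times backward, starting from $w_n=(n,n-1)$. To obtain $w_{k-1}$ from $w_k$, replace every letter $k$ by
$$k-2,\ k-3,\ \dots,\ k-J,\ \dots,\ k-3,\ k-2. \tag{7}$$
By induction, the letters of $w_k$ lie in $[k-J+1,k]$, and adjacent letters differ by one. On a ring, adjacency is cyclic.

Let $c_k$ be the number of letters of $w_0$ descending from one letter $k$. Then $c_k=1$ for $k\le0$, and $c_k\le2J+2\sum_{j=1}^{k-2}c_j$ for $k\ge1$. Hence $c_k\le J2^k$ for $k\ge0$, and $w_0$ has length at most $J2^{n+1}\le N$. Repeat one letter to reach length $N$. The resulting block will act as one neuron.

Apply Lemma 1 with
$$T_i=J,\qquad \varrho_i=1+\eta,\qquad \eta=\frac1{2(J+n)},\qquad (n+1)\delta<\eta.$$
Give a neuron with letter $k$ in $w_0$ the initial age $-k$.

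For $k=1,\dots,n$, the neurons with letter $k-J$ start events at times in $[k,k+k\delta]$. Neurons with letters at most $k-2$ have recovered. Those with letter $k-1$ have age at most $1+n\delta$ and cannot spike. So the events are exactly the subwords (7), and they turn $w_{k-1}$ into $w_k$. None is global.

Thus $t_{\rm syn}\ge n\ge\rho(n-1)$, because $1<\rho\le1+2\eta$. The same inequality gives the bounds on $T/\rho$. ∎

### 5.4 Contraction in the synchronous regime

Lee and Sepulchre prove contraction with a constant that is exponential in $N$ when the upper branch speeds depend on the input. Here it is replaced by one that depends on the maximal degree $\Delta$.

Choose positive continuous functions $\overline H_i$ and $\chi\ge1$ with $\overline H_i\le H_i^m\le\chi\overline H_i$ for all $i$ and $m$, wherever $H_i^m$ is defined. Put
$$
c_1=\max_i\max_{[\underline x_i(0),\underline x_i(M_i)]}\frac{|h_i|}{\overline H_i},\qquad
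c_2=\max_i\max_{[\overline x_i(0),\overline x_i(M_i)]}\frac{\overline H_i}{|h_i|},\qquad
\Lambda=\chi^{\Delta+1},\qquad \beta=\Lambda\Delta(\chi-1).
$$

**Theorem 5 (Size-independent contraction).** Suppose that $T>\rho$, $\beta<1$ and
$$\Gamma:=\frac{2c_1c_2(1+\chi)\Lambda}{1-\beta}<1.$$
Then there is a unique synchronous periodic orbit. After its first global event, every solution approaches this orbit by the factor $\Gamma$ per cycle, in the maximum norm of the coordinates $\theta_i$ just after spikes. □

**Proof.** In the coordinates $y_i=\int dx/\overline H_i$, all fast speeds lie in $[1,\chi]$. Extend them by constants beyond the knees. Compare two global spikes, with removal times $s_i$ and $\tilde s_i$, and put
$$Z=\max_i|y_i(0)-\tilde y_i(0)|,\qquad S=\max_i|s_i-\tilde s_i|.$$
Continue each $y_i(s)$ past its own removal, using the input determined by the removal times of its neighbors.

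Each $y_i(s)$ is a composition of at most $\Delta+1$ scalar flows. The derivative of such a flow with respect to its initial value is a ratio of two speeds, hence at most $\chi$. Moving one switching time by at most $S$ creates a difference of at most $(\chi-1)S$, which is then amplified by at most $\Lambda$. Therefore, for all $s$,
$$|y_i(s)-\tilde y_i(s)|\le E:=\Lambda Z+\beta S.$$

We claim that $\tilde s_i\le s_i+E$, by induction on the order of removal in the first spike. Let $m$ be the input of $i$ when it is removed. At time $s_i+E$ of the second spike, its input is at most $m$ by induction. Also,
$$\tilde y_i(s_i+E)\ge\tilde y_i(s_i)+E\ge y_i(s_i).$$
So it has been removed by then.

By symmetry $S\le E$, and hence $E\le\Lambda Z/(1-\beta)$. The final values of $y_i$ differ by at most $E+\chi S\le(1+\chi)E$.

The slow flow subtracts $\min_j\theta_j$ from each $\theta_i$, which at most doubles distances. The changes of coordinates before and after the spike contribute $c_1$ and $c_2$. So the return map is a $\Gamma$-contraction of the compact box (3) with $F=\mathcal N$. ∎

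## 6 Main result: biophysical model

### 6.1 Discussion

1. Let $R(\mathcal G)$ be the infimum of all $R$ such that every network on $\mathcal G$ with $T>R\rho$ synchronizes from every state in the limit model. Theorem 1 gives $R(\mathcal G)\le\kappa+1$, and Theorem 2 gives $R(\mathcal G)\ge\kappa/8-2$ when $\kappa\ge24$. Thus *one bound on $T/\rho$ suffices for a family of graphs if and only if $\kappa$ is bounded on that family.*

2. Chains and rings in which each neuron is joined to its $k$ nearest neighbors on either side have $b_2\le2$. Indeed, a connected set leaves nodes at distance two only beyond its two ends. Hence $\kappa\le4$ for all $k$ and $N$. A tree with $\ell$ leaves has $\kappa\le\ell+1$. Every $r$-deep component has at least $r$ nodes, so every graph has $\kappa\le2\sqrt N+1$.

3. For cubic grids of fixed dimension $d\ge2$, $R(\mathcal G)$ is of order $N^{1/(d+1)}$. To see this, let $r$ be at most a quarter of the side length. An $r$-deep component contains a ball of radius $r-1$, so $b_r=O(N/r^d)$. The nodes having a coordinate divisible by $2r$ form a connected set that attains this order. Minimizing $r+b_r$ gives the claim. In particular, for large $N$ the square grid has a higher worst-case threshold than the chain, although its diameter is much smaller.

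4. The counting in Theorem 1 uses only Properties 1 and 2. Suppose that every edge of a strongly connected digraph has a return path of length at most $\lambda$. Then Property 2 holds on the underlying undirected graph with $\lambda\rho$ in place of $\rho$, and so does Theorem 1.

### 6.2 Main theorem

For $\epsilon>0$, some initial states must be excluded, since a neuron can linger near its middle branch. Call a spiking time of the limit model *regular* if

- each leader alone would generate the whole firing set $F$, and
- $x_i\ne\underline x_i(m_i(F))$ for all $i\notin F$.

Let $\Omega\subset\prod_i\mathcal D_i$ be the set of subthreshold states, defined by
$$\underline x_i(0)<x_i<\overline x_i(M_i),\qquad v_i<\underline v_i(0).$$
Their phases are arbitrary. Let $\Omega_{\rm reg}$ consist of the states in $\Omega$ whose limit solution has only regular spiking times.

A solution of (2) is *$\eta$-synchronous after $t$* if there is an infinite sequence of intervals, of length at most $\eta$ and at least $T/2$ apart, with two properties. Each interval contains an instant at which $v_i>E_i^{\rm th}$ for all $i$. After time $t$, no neuron exceeds its threshold outside these intervals.

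**Theorem 6 (Rapid and robust synchronization).**

1. Assume the hypothesis of Theorem 1 or Theorem 3, and let $t^*$ be the corresponding bound on $t_{\rm syn}$. For every compact $C\subset\Omega_{\rm reg}$ and every $\eta>0$, there is $\epsilon^*>0$ such that, for $\epsilon<\epsilon^*$, all solutions of (2) starting in $C$ are $\eta$-synchronous after $t^*$.
2. If $T\ge(\kappa+1+3\log_2N)\rho$, then $\Omega\setminus\Omega_{\rm reg}$ has measure zero.
3. For the networks constructed in Theorem 2 and all sufficiently small $\epsilon$, there is a nonempty open set of initial states from which the neurons are never all above threshold together. □

**Proof.** *Part 1.* Let $B$ be the set of states on the lower branches with $x_i\in[\overline x_i(0),\overline x_i(M_i)]$ for all $i$. Let $B'$ be a small compact neighborhood of $B$. Since $T>\rho$, the first spike from any point of $B'$ finds every $x_i$ below $\underline x_i(\underline g_i)$. It is therefore global and regular.

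By Lemma 2 in the Appendix and compactness, for small $\epsilon$ every solution from $B'$ produces one synchronous spike of duration at most $\eta$ and returns to $B'$. This repeats forever.

If the claim failed, there would be $\epsilon\to0$ and failing initial states converging in $C$. Apply Lemma 2 at each of the finitely many spiking times of the limit solution up to $t_{\rm syn}$. The solutions then enter $B'$ through a synchronous spike, which is a contradiction.

*Part 2.* Choose $r$ attaining $\kappa$ and put $L=b_r+1$. By (5), there is an empty window $I_k$ with
$$k\rho\le(\kappa+1+3\log_2N)\rho\le T.$$
All later spiking times are regular, because every neuron has then recovered. At an earlier spiking time, a leader $p$ has never spiked before, by Property 1. That time is therefore $\theta_p(x_p^0)$, where $x^0$ is the initial state.

Fix $p$ and the preceding leaders and firing sets. There are finitely many such histories. Given the history, the motion of the other neurons before this time does not depend on $x_p^0$. Each of them decreases strictly after the preceding spike. So only finitely many values of $x_p^0$ place some $x_i$, $i\ne p$, at one of the values $\underline x_i(m_i(A))$, $A\subseteq\mathcal N$. Otherwise $p$ is the only leader and the spiking time is regular. Fubini's theorem gives the claim.

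*Part 3.* Step 4 of Theorem 2 tolerates a further error of at most $\delta$ in each $\theta_i$ between two spikes of neuron $i$. Indeed, $\xi_k-\xi_{\pi(k)}$ then lies in $[-\delta,2\delta]$, ages deviate by at most $7\delta$, and recruitment is uncertain by at most $2\delta$. The total $9\delta$ is still below $\eta/2$.

The states just after events therefore stay in a compact set from which the next spiking time is regular. On this set, Lemma 2 makes the error per event uniformly smaller than $\delta/(K+1)$ for small $\epsilon$. Each neuron spikes once in every $K$ events, so the induction of Step 4 continues forever. ∎

**Remark 2 (Jitter).** Part 2 needs the term $\log_2N$ only to exclude ties. Arbitrarily small jitter also excludes them. Multiply the right side of the first equation of (2) by $\mu_i(t)$, the piecewise linear interpolation, with mesh $T/8$, of independent uniform variables on $[1-\sigma,1+\sigma]$, where $0<\sigma\le\frac12$. Properties 1 and 2 then hold with $T/(1+\sigma)$ and $\rho/(1-\sigma)$. Suppose that these values satisfy the hypothesis of Theorem 1 or Theorem 3.

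A leader that has spiked before was silent over the whole interval influenced by one of its variables. Given the history, this variable changes its arrival time strictly monotonically and does not affect the other neurons. It can therefore replace $x_p^0$ in Part 2. Lemma 2 also remains valid, with the same proof, because the $\mu_i$ are uniformly Lipschitz and bounded away from zero. Hence, for almost every state in $\Omega$ and almost every realization, the solution is $\eta$-synchronous after $t^*/(1-\sigma)$ for all sufficiently small $\epsilon$. □

## 7 Conclusion

In the integrate-and-fire limit on undirected graphs, the ratio of period to recovery time needed for robust global synchronization is determined, up to constants, by the branching index. Once $T\ge(\kappa+1)\rho$, the size of the network costs only a time of order $\rho\log N$.

Several questions remain. The bounds on $R(\mathcal G)$ differ by a factor of about eight. Theorem 2 uses designed heterogeneity and does not describe randomly chosen neurons. The threshold $\epsilon^*$ in Theorem 6 depends on the network. Without jitter, we have proved that almost every state is regular only under the logarithmic condition of that theorem.

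## Appendix A: Singular perturbation analysis of one spike

The following lemma is of a classical type (Mishchenko and Rozov, 1980). We prove it directly because several neurons may reach knees together.

**Lemma 2 (One spike).** Let $\epsilon\to0$ along a sequence. Let the initial states of (2) converge to $(x,v)\in\prod_i\mathcal D_i$, with $v_i<\underline v_i(0)$ and $\underline x_i(0)<x_i\le\overline x_i(M_i)+\gamma$ for a small fixed $\gamma>0$. Suppose that the first spiking time $t_1$ of the limit solution from $x$ is regular, with firing set $F$ and outcome $x^+$.

Then there are times $t^\epsilon\to t_1$ at which the state converges to the point of the lower branches over $x^+$. In $[0,t^\epsilon]$, only neurons of $F$ exceed their thresholds. They do so only at times $t_1+o(1)$, and at some instant they all do. □

**Proof.** Since $|\dot x_i|=O(\epsilon^{-q})$, each $x_i$ changes by $o(1)$ in any time $o(\epsilon^q)$. Since $f_i^m$ is nondecreasing in $m$, the sign of $\epsilon\dot v_i$ gives three facts.

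- **Transit.** If $\epsilon\dot v_i$ has a fixed sign and is bounded away from zero on a voltage interval, that interval is crossed in time $O(\epsilon)$.
- **Barriers.** While the input is at most $m$ and $x_i>\underline x_i(m)$, the voltage cannot cross $\underline v_i(m)$ upward. While the input is at least $m$ and $x_i<\overline x_i(m)$, it cannot cross $\overline v_i(m)$ downward.
- **Tracking.** Under constant input, a neuron in the basin of the lower or upper branch enters any fixed tube around it in time $O(\epsilon)$. It stays there while $x_i$ is away from the knee. Hence $x_i$ follows the corresponding reduced equation up to $o(1)$.

*Slow phase.* Fix a small $\zeta>0$, and let $t'$ be the first time that some $v_p$ equals $\underline v_p(0)+\zeta$. All inputs vanish until then, by Assumption 3. Tracking gives $\liminf t'\ge t_1$.

From time $t_1-o(1)$ on, each leader is in a small box around its left knee, where $\dot x_i\le-c<0$. After any fixed short time, it would be a fixed distance to the left of the knee. Then $f_i^0$ would be bounded below by a positive constant, and the neuron would reach the top of the box in time $O(\epsilon)$. So $t'\to t_1$, and $x(t')$ converges to the limit state just before the spike. By the barriers, $p$ is a leader. Passing to subsequences, we may assume that $p$ is fixed.

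*Upstroke.* We have $f_p^0(\underline x_p(0),v)>0$ on $[\underline v_p(0)+\zeta,\overline v_p(0)]$. So $v_p$ passes $\overline v_p(0)>E_p^{\rm th}$ in time $O(\epsilon)$, and the barrier keeps it above that level.

By regularity, the other neurons of $F$ can be ordered so that each has $x_i<\underline x_i(m)$, where $m$ is its input from its predecessors. Then $f_i^m(x_i,v)>0$ for $v\le\overline v_i(0)$. So they pass $\overline v_i(0)$ in turn, within a total time $O(\epsilon)$.

A neuron $i\notin F$ has $x_i>\underline x_i(m_i(F))$ with a fixed margin, and starts below $\underline v_i(m_i(F))$. As long as all these neurons remain below those levels, they emit nothing and their inputs are at most $m_i(F)$. The barriers therefore keep them all there throughout the spike, and their $x_i$ change by $o(1)$. The neurons of $F$ now have inputs exactly $m_i(F)$ and approach their upper branches.

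*Downstroke.* We use the time scale $\epsilon^q$ and induct over the distinct removal times of the limit model. Between these times, inputs are constant and tracking applies. Suppose that the next removal time reduces the active set from $A$ to $A'$.

Each $i\in A'$ has $x_i<\overline x_i(m_i(A'))$ and $v_i>\overline v_i(m_i(A'))$. The barriers keep all these neurons active together.

Take the neurons of $A\setminus A'$ in their order of removal. Once its predecessors are down, neuron $i$ has input at most some $m$, with $x_i\ge\overline x_i(m)-o(1)$. For $v\ge\underline v_i(M_i)$, the function $f_i^m$ is then negative and bounded away from zero, except in a small box around the right knee. In that box $x_i$ increases at a positive fast rate. After any fixed short fast time in the box, $f_i^m$ would be negative and bounded away from zero there too.

So $v_i$ falls below $\underline v_i(M_i)$ in time $o(\epsilon^q)$. It stays below, because $x_i\ge\overline x_i(0)-o(1)>\underline x_i(M_i)$. All recovery variables change by $o(1)$ during these removals, which completes the induction.

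When no active neuron remains, all inputs vanish and $x=x^++o(1)$. Every neuron lies in the basin of its lower branch, so tracking provides the times $t^\epsilon$. ∎
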